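\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\pE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\supp}{supp}

\title{Robust Tensor Decomposition at Full Rank:\\ Tight Thresholds for Block Sparse Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust CP decomposition, a tensor of rank $r$ must be recovered after some of its entries, at unknown positions, have been changed arbitrarily. For incoherent matrices the tolerable fraction of errors is of order $1/r$, and known worst-case guarantees for tensors also decay with $r$. We show that this decay disappears under block sparse perturbations. One semidefinite program recovers every $n\times n\times n$ tensor with well-conditioned, $\mu$-incoherent factors, of any rank up to $n$, provided the errors in each slice lie in $cn/\mu^2$ rows and columns. For bounded $\mu$, a constant fraction of the entries can thus be corrected at ranks where matrix methods cannot correct one. The condition is tight, up to the constant, for each individual support. For tensors of every order we also determine, up to constants, the size and overlap of the blocks that can be tolerated. As applications, we learn independent component models and mixtures with up to $n$ components when the noise has an unknown dependency graph of linear degree.
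\end{abstract}

\section{Introduction}
We study the recovery of a tensor of given CP rank from grossly corrupted entries. The input is an order-$k$ tensor
\begin{equation}\label{eq:model}
T=L^*+S^*,\qquad L^*=\sum_{m=1}^r\sigma_m\,u_{m,1}\otimes\cdots\otimes u_{m,k},
\end{equation}
where the $u_{m,t}\in\R^n$ are unit vectors with entries at most $\mu/\sqrt n$ in absolute value. The support and the values of $S^*$ are unknown, and both may depend on $L^*$.

For $k=2$ this is robust PCA. On the order of $n/(\mu^2r)$ errors per row and column can be corrected, and no more~\cite{CSPW,HKZ,NNSAJ}. The tolerance falls as the rank grows, and at $r=n$ nothing is left of it.

Anandkumar, Jain, Shi and Niranjan~\cite{AJSN} asked whether the CP constraints give tensors an advantage. They introduced \emph{block sparse} perturbations, which are supported on a union of cubes $I\times I\times I$. Their guarantee covers orthogonal tensors and blocks of side $O((n/r\mu^3)^{2/3})$ with small overlaps. They left open whether sum of squares methods do better in this model, and they left the analysis of non-orthogonal tensors to future work. We answer the first question, cover well-conditioned non-orthogonal tensors, and show that the true threshold for the block side does not decay with the rank.

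\subsection{Summary of Results}
In this summary $k\ge3$ is fixed, the factor matrices have bounded condition number, and $c>0$ is a constant depending only on these. The weights $\sigma_m$ are arbitrary. Nothing is assumed to be random.

\paragraph{Proposed method:} We describe the factors, their dual bases and the corrupted positions by one polynomial system. We solve its sum of squares relaxation and read off the estimate of $L^*$. The method needs no whitening and no initialization.

\paragraph{Guaranteed recovery:} For $k=3$ the method succeeds, for every $r\le n$, whenever the errors in each slice can be covered by $cn/\mu^2$ rows and columns. These may differ from slice to slice. Conversely, if some slice of a support needs $2n/\mu^2$ rows and columns, then that support cannot be corrected even when it is known (Theorem~\ref{thm:three}). So a single algorithm handles, up to a constant in this parameter, every support that can be handled at all. Dense noise of Frobenius norm $\eta$ causes error at most $3\eta$ (Theorem~\ref{thm:main}).

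\paragraph{Superiority over matrix robust PCA:} Suppose the blocks have side $d$, each index lies in at most $D$ of them, and $\beta=\mu^2d/n$. We show that recovery is governed by
\begin{equation}\label{eq:phase}
D\,\beta^{k-2}\min\{1,r\beta\}.
\end{equation}
It takes polynomial time when \eqref{eq:phase} is small, and it is impossible when \eqref{eq:phase} is large (Theorem~\ref{thm:block}). For $k=2$, smallness of \eqref{eq:phase} is the matrix condition $Dd\le cn/(\mu^2r)$. For $k=3$ it holds as soon as $Dd\le cn/\mu^2$. Tensors therefore tolerate blocks that are $r$ times wider. No guarantee based on the ranks and coherences of slices and flattenings can match this (Proposition~\ref{prop:matrix}).

\paragraph{Overview of techniques:} At this level of corruption, $S^*$ can have spectral norm of order $\sqrt r\max_m|\sigma_m|$ while its entries look typical. We therefore cannot treat it as a small perturbation of each component. We prove instead that the difference $E$ of \emph{any} two admissible tensors is spread out over the fibers of its slices.

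The main step is a coupling lemma. It writes $E$ as a weighted sum of differences of rank-one terms, plus unmatched rank-one terms. The weights have bounded row and column sums, and the total cost is $O(\|E\|_F^2)$, with no dependence on $n$, $r$ or the $\sigma_m$. This step needs three modes and is false for matrices. A telescoping sum then bounds the energy on each fiber without any factor of $r$. The weights of the coupling are explicit polynomials, so the whole argument is a sum of squares proof and yields an algorithm.

\subsection{Applications}
Learning latent variable models from corrupted moments was proposed as an application in~\cite{AJSN}. Such corruptions arise without any adversary when observed variables depend on each other locally.

\paragraph{Independent component analysis with dependent noise:} Let $x=Uh+\xi$, where $h$ has independent coordinates. The noise $\xi$ may be non-Gaussian and much stronger than the signal, and it has an unknown dependency graph. We learn $U$ with up to $n$ sources when the graph has degree at most $cn/\mu^2$ (Corollary~\ref{cor:ica}).

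\paragraph{Mixtures without conditional independence:} Moment methods for mixtures usually rely on known groups of variables that are independent given the class. We learn the means and weights of up to $n$ classes when the variables in each class depend on each other along a common unknown graph of degree at most $cn/\mu^4$. The means need not be far apart relative to the noise (Corollary~\ref{cor:mix}).

\subsection{Related Work}
\paragraph{Robust matrix and tensor decomposition:} A constant fraction of errors can be corrected when their positions are uniformly random~\cite{CLMW,DBB}. The tensor result in~\cite{DBB} uses the atomic norm, which is NP-hard to compute. For deterministic supports, Cai, Li and Xia~\cite{CLX} and Dong, Tong, Ma and Chi~\cite{DTMC} give fast algorithms in the Tucker model. The latter allows a fraction of order $r^{-3}$ of each fiber. Fu et al.~\cite{FHMSB} study identifiability of generic factors when whole slices are outliers. We know of no earlier worst-case guarantee under incoherence that is independent of the rank. Measuring an error by the number of rows and columns that cover it comes from crisscross codes~\cite{Roth}.

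\paragraph{Stability of CP decompositions:} The robust Kruskal theorem of~\cite{BCV} and the algorithm of~\cite{BCMV} need weaker conditions on the factors than ours, but lose polynomial factors in the dimension. Such a loss would destroy our thresholds. Two ideas in our coupling lemma are borrowed. Matching two decompositions fractionally through squared inner products is due to Hoffman and Wielandt~\cite{HW}. Using a third party to make two measurements nearly commute comes from entangled games~\cite{KKMTV}.

\paragraph{Sum of squares:} The hierarchy has been used for tensor decomposition~\cite{MSS} and for completion from random entries~\cite{BM,PS,KP}. Treating an orthogonalizing map as an unknown appears in~\cite{MSS}. Variables that mark the corrupted data are standard in robust statistics~\cite{HL,KSS}.

\paragraph{Latent variable models:} Arora et al.~\cite{AGMS} solve ICA with Gaussian noise of unknown covariance. Multi-view mixtures are learned in~\cite{AHK}. Mixtures of graphical models are learned in~\cite{AHHK} when the union of their graphs has small separators.

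\section{Proposed Algorithm}
\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $k\ge3$, $1\le\mu\le\sqrt n$, $\kappa\ge1$ and
\[
\theta:=\frac{\mu^2}{n},\qquad \alpha:=\frac{1}{2000\,k\,\kappa^{14}}.
\]

\paragraph{Tensor preliminaries:} A \emph{slice} of mode $t$ is a set of positions $H_{t,i}=\{\omega\in[n]^k:\omega_t=i\}$. A \emph{fiber} of direction $s$ is obtained by fixing every coordinate except the $s$-th. Let $\mathcal F_t$ be the set of fibers whose direction is not $t$. Each of them lies in exactly one slice of mode $t$. For a tensor $Z$, the vector $Z_f\in\R^n$ is its restriction to the fiber $f$.

A \emph{cover} of $\Omega\subseteq[n]^k$ in a slice $H$ consists of $a$ fibers contained in $H$ and $b$ single positions of $H$, which together contain $\Omega\cap H$. Its cost is
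\[
a\,\theta^{k-2}+b\,r\,\theta^{k-1}.
\]
We define $\load(\Omega)$ as the maximum, over all $kn$ slices, of the least cost of a cover.

\paragraph{The polynomial system:} The unknowns are weights $w_l$, matrices $Y_t,\bar Y_t\in\R^{n\times r}$ with columns $y_{l,t},\bar y_{l,t}$, marks $z_\omega$, and cover variables $x_{t,\omega}$ and $x_{t,f}$. Here $l\in[r]$, $t\in[k]$, $\omega\in[n]^k$ and $f\in\mathcal F_t$. Put
\[
X_l=w_l\,y_{l,1}\otimes\cdots\otimes y_{l,k},\qquad X=\sum_lX_l.
\]
The constraints are as follows.
\begin{itemize}
\item[(A1)] $\|y_{l,t}\|^2=1$, $\;y_{l,t}(i)^2\le\theta$, and $w_l^2\le\sigma_{\max}^2$.
\item[(A2)] $\bar Y_t^\top Y_t=I$, $\;\|Y_t\|\le\kappa$, and $\|\bar Y_t\|\le\kappa$.
\item[(A3)] All marks and cover variables lie in $[0,1]$, and for all $t,\omega,i$,
\[
z_\omega\le x_{t,\omega}+\sum_{f\in\mathcal F_t:\,\omega\in f}x_{t,f},\qquad
\theta^{k-2}\sum_{f\subseteq H_{t,i}}x_{t,f}+r\theta^{k-1}\sum_{\omega\in H_{t,i}}x_{t,\omega}\le\alpha.
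\]
\item[(A4)] $\sum_\omega(1-z_\omega)(T_\omega-X_\omega)^2\le\eta^2$.
\end{itemize}
In (A2), $\|M\|\le\kappa$ stands for the equations $M^\top M+A^\top A=\kappa^2I$ and $MM^\top+B^\top B=\kappa^2I$, with new unknown square matrices $A,B$.

A \emph{pseudo-expectation} of degree $\ell$ for this system is a linear functional $\pE$ on polynomials of degree at most $\ell$ such that
\begin{equation}\label{eq:pe}
\pE[1]=1,\qquad \pE[s^2g]\ge0,\qquad \pE[se]=0
\end{equation}
whenever the degrees allow. Here $s$ is any polynomial, $e=0$ is any equation of the system, and $g$ is any product of its inequalities, each written as $g_j\ge0$. The empty product is allowed.

\begin{algorithm}[h]
\caption{Robust decomposition by sum of squares}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tensor $T$, rank $r$, rational bounds $\mu,\kappa,\sigma_{\max}$, noise level $\eta\ge0$, accuracy $\delta>0$.
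\STATE Find a pseudo-expectation $\pE$ for (A1)--(A4) of degree $\ell=C_0k$, where $C_0$ is an absolute constant.
\STATE Set $\widehat L=\pE[X]$.
\STATE Form $\widehat S$ from $T-\widehat L$ by zeroing the entries of absolute value at most $\zeta=4\eta+\delta$.
\STATE \textbf{Return:} $\widehat L,\widehat S$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity:} Step 2 is a semidefinite program of size $n^{O(k^2)}$. For fixed $k$, it can be solved to the required precision in time polynomial in the input length and $\log(1/\delta)$; see Appendix~\ref{app:main}. The exponent is large, and we do not claim that the method is practical.

\section{Theoretical Guarantees}
We use the following conditions.

\medskip\noindent\textbf{(L)} $L^*$ has the form \eqref{eq:model} with $r\le n$, $\|u_{m,t}\|=1$ and $\|u_{m,t}\|_\infty\le\mu/\sqrt n$. Each matrix $U_t=[u_{1,t}\cdots u_{r,t}]$ has all its singular values in $[1/\kappa,\kappa]$.

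\medskip\noindent\textbf{(S)} $\load(\supp S^*)\le\alpha$.

\medskip
Orthogonal tensors have $\kappa=1$. The parameter $\kappa$ does not involve the weights, and symmetry is allowed but not required.

\begin{theorem}[Guaranteed recovery]\label{thm:main}
Let $T=L^*+S^*+N$, where $L^*$ and $S^*$ satisfy (L) and (S), $\max_m|\sigma_m|\le\sigma_{\max}$ and $\|N\|_F\le\eta$. For fixed $k$, Algorithm~\ref{alg} runs in polynomial time, and
\[
\|\widehat L-L^*\|_F\le3\eta+\delta,\qquad \|\widehat S-S^*\|_\infty\le2\zeta,\qquad \supp\widehat S\subseteq\supp S^*.
\]
\end{theorem}

\paragraph{Correctable supports at order three:} For $\Omega\subseteq[n]^3$, let $\nu(\Omega)$ be the least number such that, in every slice, $\Omega$ can be covered by $\nu(\Omega)$ rows and columns in total.

\begin{theorem}[Characterization of supports]\label{thm:three}
Let $k=3$ and $\Omega\subseteq[n]^3$.
\begin{enumerate}
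\item If $\nu(\Omega)\le\alpha n/\mu^2$, then Theorem~\ref{thm:main} applies to every $L^*$ satisfying (L), whatever its rank, and to every $S^*$ supported on $\Omega$.
\item If $\nu(\Omega)\ge2n/\mu^2$ and $\kappa>1$, then there are two distinct tensors of equal rank that satisfy (L) and agree outside $\Omega$.
\end{enumerate}
\end{theorem}

\paragraph{Block sparse perturbations:} Call a tensor \emph{$(d,D)$-block sparse} if it is supported on $\bigcup_bI_b^k$, where $|I_b|\le d$ and each index lies in at most $D$ of the sets $I_b$. Recall that $\beta=\mu^2d/n$.

\begin{theorem}[Threshold for block sparsity]\label{thm:block}
Let $k\ge3$.
\begin{enumerate}
\item If $D\beta^{k-2}\min\{1,r\beta\}\le\alpha$, then every $(d,D)$-block sparse tensor satisfies (S), for all ranks up to $r$.
\item Let $\mu^2\ge2$ and $d\ge k$. If $D\beta^{k-2}\min\{1,r\beta\}\ge2(4k)^{k-1}$, then some nonzero symmetric, orthogonal, $\mu$-incoherent tensor of rank at most $r$ is itself $(d,D)$-block sparse. Recovery is then impossible.
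\end{enumerate}
\end{theorem}

In~\cite{AJSN}, $d=O((n/r\mu^3)^{2/3})$ and there are $B=O(n^{2/3}r^{1/3})$ blocks. With small enough constants these bounds give $Br\beta^2\le\alpha$. So part 1 covers that regime, without its condition on pairwise overlaps.

Higher orders reach the exact limit on the block side. For any $\beta<1$ and any $D,\kappa$, part 1 applies once $k$ is large enough. For $\beta\ge1$, one block can contain an entire component.

\paragraph{Comparison with matrix methods:} Guarantees for matrix robust PCA are stated in terms of the rank and the coherence of the row and column spaces. The coherence of a subspace is proportional to the largest diagonal entry of its orthogonal projector. These quantities miss a single block that is $r$ times narrower than ours.

\begin{proposition}[Limit of matrix methods]\label{prop:matrix}
Let $k=3$ and $\mu^2\ge2$. There are an orthogonal $\mu$-incoherent tensor $L$ of rank at most $r$ and a set $I$ with $|I|\le\max\{1,4n/(\mu^2r)\}$ such that doubling the entries on $I^3$ changes $L$, yet
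\begin{itemize}
\item every slice keeps its row space and its column space;
\item every $n\times n^2$ flattening keeps its column space, and the coherence of its row space grows by a factor of at most $4$.
\end{itemize}
\end{proposition}

\paragraph{Learning from locally dependent variables:} A graph on $[n]$ is a \emph{dependency graph} of a random vector if any two disjoint sets of coordinates with no edge between them are independent. Let $\Delta$ be its maximum degree plus one. Below, the graph is unknown, the numerical parameters are known, and $c>0$ is an absolute constant. Both algorithms use $\mathrm{poly}(n,\kappa,M,1/\gamma,1/\epsilon)$ samples and time, and succeed with probability at least $0.9$.

\begin{corollary}[ICA]\label{cor:ica}
Let $x=Uh+\xi$, where $U\in\R^{n\times r}$ is as in (L) and $h_1,\dots,h_r,\xi$ are independent. Suppose that all $h_m$ and $\xi_i$ have eighth moments at most $M$, and that for some $k\in\{3,4\}$ every $h_m$ has $k$-th cumulant at least $\gamma$ in absolute value. If $\xi$ has a dependency graph with $\Delta\le cn/(\mu^2\kappa^{14})$, then the columns of $U$ can be learned to error $\epsilon$, up to order and sign.
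\end{corollary}

The factor $n/\mu^2$ is optimal, since a source whose column has at most $\Delta$ nonzero entries can be absorbed into $\xi$.

\begin{corollary}[Mixtures]\label{cor:mix}
Let $x$ be drawn from a mixture of $r$ distributions with weights $\lambda_m\ge\gamma$ and means $v_m$, where $\|v_m\|\ge\gamma$ and $\mathbb E\,x_i^8\le M$. Suppose that the matrix with columns $v_m/\|v_m\|$ is as in (L). If the $r$ distributions have a common dependency graph with $\Delta\le cn/(\mu^4\kappa^{14})$, then the weights and means can be learned to error $\epsilon$, up to order.
\end{corollary}

\subsection{Analysis of Algorithm~\ref{alg}}\label{sec:analysis}
For polynomials $F,G$ in the unknowns, write $F\preceq G$ if $G-F$ is a sum of terms $s^2g$ and $se$ as in \eqref{eq:pe}. Equalities are understood modulo the equations of the system. Every derivation below has degree $O(k)$, and $C_0$ is chosen to accommodate them all. Thus $F\preceq G$ implies $\pE F\le\pE G$.

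Let $\bar U_t=U_t(U_t^\top U_t)^{-1}$, with columns $\bar u_{m,t}$. Then $\bar U_t^\top U_t=I$ and $\|\bar U_t\|\le\kappa$. We use three rules, in which $v$ and $v_j$ are vectors of polynomials.
\begin{itemize}
\item If $F\preceq G$ and $0\preceq H$, then $HF\preceq HG$.
\item By Lagrange's identity, $\|\sum_js_jv_j\|^2\preceq(\sum_js_j^2)(\sum_j\|v_j\|^2)$.
\item By (A2) and (L), $\|Mv\|^2\preceq\kappa^2\|v\|^2$ when $M$ is one of $Y_t,\bar Y_t,U_t,\bar U_t$ or their transposes.
\end{itemize}
Let $L_m$ be the $m$-th rank-one term of $L^*$, and let $E=X-L^*$.

\begin{lemma}[Coupling]\label{lem:couple}
Define
\[
c_{lm}=\langle\bar u_{m,1},y_{l,1}\rangle\langle\bar y_{l,1},u_{m,1}\rangle,\qquad a_l=1-\sum_mc_{lm}^2,\qquad b_m=1-\sum_lc_{lm}^2.
\]
Then
\begin{equation}\label{eq:split}
E=\sum_{l,m}c_{lm}^2(X_l-L_m)+\sum_la_lX_l-\sum_mb_mL_m,
\end{equation}
and
\begin{enumerate}
\item $\sum_mc_{lm}^2\preceq\kappa^4$ for each $l$, and $\sum_lc_{lm}^2\preceq\kappa^4$ for each $m$;
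\item $\sum_{l,m}c_{lm}^2\|X_l-L_m\|_F^2\preceq81\kappa^6\|E\|_F^2$;
\item $\sum_l\|a_lX_l\|_F^2+\sum_m\|b_mL_m\|_F^2\preceq160\kappa^{12}\|E\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identity \eqref{eq:split} follows from the definitions. Put $p_{lm}=\langle\bar u_{m,1},y_{l,1}\rangle$ and $q_{lm}=\langle\bar y_{l,1},u_{m,1}\rangle$. The norm bounds give
\begin{equation}\label{eq:pq}
\sum_mp_{lm}^2\preceq\kappa^2,\qquad\sum_lq_{lm}^2\preceq\kappa^2,\qquad\sum_lp_{lm}^2\preceq\kappa^4,\qquad\sum_mq_{lm}^2\preceq\kappa^4.
\end{equation}
In particular $p_{lm}^2,q_{lm}^2\preceq\kappa^2$. Part 1 follows from the first two bounds.

Let $P_{m,t}=u_{m,t}\bar u_{m,t}^\top$ and $Q_{l,t}=y_{l,t}\bar y_{l,t}^\top$ act on mode $t$ of a tensor. These operators are idempotent, and operators on different modes commute. Moreover,
\[
P_{m,t}L^*=P_{m,t}L_m=L_m,\qquad Q_{l,t}X=Q_{l,t}X_l=X_l.
\]
Applying the norm bounds for $\bar U_t^\top$ and $\bar Y_t^\top$ to each fiber of a tensor $Z$ gives
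\begin{equation}\label{eq:bessel}
\sum_m\|P_{m,t}Z\|_F^2\preceq\kappa^2\|Z\|_F^2,\qquad\sum_l\|Q_{l,t}Z\|_F^2\preceq\kappa^2\|Z\|_F^2.
\end{equation}

For $s\ne t$, commutation gives $P_{m,s}Q_{l,t}E=P_{m,s}X_l-Q_{l,t}L_m$. We need to control the right side when $s=t=1$. The third mode makes this possible:
\[
R_{lm}:=P_{m,1}X_l-Q_{l,1}L_m=\big(P_{m,1}Q_{l,2}-P_{m,3}Q_{l,2}+P_{m,3}Q_{l,1}\big)E.
\]
Using \eqref{eq:bessel} twice on each of the three terms, we obtain
\begin{equation}\label{eq:R}
\sum_{l,m}\|R_{lm}\|_F^2\preceq9\kappa^4\|E\|_F^2.
\end{equation}

Fix $l,m$ and abbreviate $P=P_{m,1}$, $Q=Q_{l,1}$, $c=c_{lm}$. Then $PQP=cP$ and $QPQ=cQ$, so $QPX_l=cX_l$ and $PQL_m=cL_m$. Therefore
\begin{align}
(P+Q-I)R_{lm}&=QPX_l-PQL_m=c\,(X_l-L_m),\label{eq:id1}\\
QP(I-Q)R_{lm}&=QPX_l-QPQPX_l=(c-c^2)X_l.\label{eq:id2}
\end{align}
Since $\|(P+Q-I)Z\|_F^2\preceq9\kappa^2\|Z\|_F^2$, part 2 follows from \eqref{eq:R} and \eqref{eq:id1}.

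For part 3, write $a_lX_l=A_l+B_l$, where
\[
A_l=\Big(1-\sum_mc_{lm}\Big)X_l,\qquad B_l=\sum_m(c_{lm}-c_{lm}^2)X_l.
\]
Let $\Pi=\sum_mP_{m,1}=U_1\bar U_1^\top$. Since $(I-\Pi)L^*=0$, we have $A_l=Q_{l,1}(I-\Pi)Q_{l,2}E$. Also $\|(I-\Pi)Z\|_F^2\preceq4\kappa^4\|Z\|_F^2$. Hence \eqref{eq:bessel} gives $\sum_l\|A_l\|_F^2\preceq4\kappa^8\|E\|_F^2$.

Next, $QP=q_{lm}\,y_{l,1}\bar u_{m,1}^\top$. So \eqref{eq:id2} gives
\[
B_l=\sum_mq_{lm}\,\big(y_{l,1}\bar u_{m,1}^\top\big)(I-Q_{l,1})R_{lm}.
\]
The two operators here multiply squared norms by at most $\kappa^2$ and $4\kappa^2$. By Cauchy--Schwarz and \eqref{eq:pq}, $\|B_l\|_F^2\preceq4\kappa^8\sum_m\|R_{lm}\|_F^2$. Then \eqref{eq:R} gives $\sum_l\|B_l\|_F^2\preceq36\kappa^{12}\|E\|_F^2$. Altogether, $\sum_l\|a_lX_l\|_F^2\preceq80\kappa^{12}\|E\|_F^2$.

Every fact used here also holds with the two decompositions exchanged. This gives the same bound for $\sum_m\|b_mL_m\|_F^2$.
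\end{proof}

In Appendix~\ref{app:main} we deduce that a set of load at most $\alpha$ carries at most a quarter of $\|E\|_F^2$. Without noise, $E$ vanishes outside the true corruptions and the marked positions. Together these carry at most half of $\|E\|_F^2$, so $E=0$.

\paragraph{Extending to overcomplete tensors:} At higher orders the rank may exceed $n$. Let $k=3p$, and let the factors be $\mu$-incoherent unit vectors. Suppose that distinct factors in the same mode have inner product at most $\rho$ in absolute value, where $r\rho^p\le1/2$. Group the modes into three groups of $p$. By Gershgorin's theorem, the resulting order-three tensor satisfies (L) with side $n^p$, incoherence $\mu^p$ and $\kappa=\sqrt2$. A $(d,D)$-block sparse tensor becomes $(d^p,D)$-block sparse. So recovery succeeds whenever $D\beta^p$ is below an absolute constant. For $\rho=O(n^{-1/2})$ this allows rank of order $n^{p/2}$, with blocks of side $cn/\mu^2$.

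\section{Conclusion}
We determined, up to constants, how much block sparse corruption a well-conditioned incoherent tensor can tolerate, and we attained this level in polynomial time. From order three on, the tolerable block side does not decay with the rank. Three questions remain: (1) whether a fast iterative method attains the same thresholds; (2) the right power of $\kappa$, which at order three lies between $2$ and $14$ (Appendix~\ref{app:kappa}); (3) a characterization of individual supports for $k\ge4$.

\appendix
\section{Bounds for block sparse tensors}

\subsection{Proof of Theorem~\ref{thm:three}}
For part 1, covering by fibers alone gives $\load(\Omega)\le\nu(\Omega)\theta\le\alpha$ for every $r$.

For part 2, choose a power of two $n_0$ with $n/\mu^2<n_0\le2n/\mu^2$. By K\"onig's theorem some slice, say $H_{1,i}$, contains $n_0$ positions $(i,j_a,j'_a)$ of $\Omega$ with the $j_a$ distinct and the $j'_a$ distinct. Take an $n_0\times n_0$ orthogonal matrix with entries $\pm n_0^{-1/2}$. Place its $m$-th column on the coordinates $j_1,\dots,j_{n_0}$ to get $v_m\in\R^n$, and on $j'_1,\dots,j'_{n_0}$ to get $v'_m$. Define
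\[
L_\epsilon=\sum_{m=1}^{n_0}(v_m+\epsilon e_i)\otimes v_m\otimes v'_m.
\]
Then $L_\epsilon-L_0=\epsilon\sum_ae_i\otimes e_{j_a}\otimes e_{j'_a}$ is supported on $\Omega$. The factors of $L_0$ are orthonormal, with entries strictly smaller than $\mu/\sqrt n$ in absolute value. Since $\kappa>1$, the tensor $L_\epsilon$ also satisfies (L) for small $\epsilon>0$, once its factors are normalized. \qed

\subsection{Proof of Theorem~\ref{thm:block}}
A slice meets at most $D$ blocks. It meets each one in at most $d^{k-1}$ positions, which lie in at most $d^{k-2}$ fibers of the slice. So the load is at most $D\min\{\beta^{k-2},r\beta^{k-1}\}$. This proves part 1.

For part 2, choose a power of two $n_0$ with $n/\mu^2\le n_0<2n/\mu^2\le n$. If $n_0\le d$, take the $k$-th tensor power of a unit vector that is constant on $n_0$ coordinates and zero elsewhere.

Otherwise we use the following construction. Let $r_0\le n_0$ be a power of two, and let $\phi:[n_0]\to\mathbb Z_2^{\log_2r_0}$ take every value equally often. For each character $\chi$ of this group, put $u_\chi(i)=\chi(\phi(i))/\sqrt{n_0}$ for $i\le n_0$, and $u_\chi(i)=0$ otherwise. These vectors are orthonormal and $\mu$-incoherent. The tensor $L=\sum_\chi u_\chi^{\otimes k}$ vanishes outside $[n_0]^k$, and on $[n_0]^k$ it equals
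\begin{equation}\label{eq:char}
L_\omega=r_0\,n_0^{-k/2}\,\mathbf 1\big[\phi(\omega_1)+\dots+\phi(\omega_k)=0\big].
\end{equation}

Choose a power of two $d_0\in(d/2k,\,d/k]$ and split $[n_0]$ into $K=n_0/d_0<4k/\beta$ cells of size $d_0$. Let $r_0$ be the largest power of two not exceeding $\min\{r,K\}$, and take $\phi$ constant on cells. For each multiset of $k$ cells whose labels sum to zero, make their union a block. These blocks have size at most $d$, and by \eqref{eq:char} they cover the support of $L$. Either $r_0=K$ or $r_0>r/2$. So the number of blocks containing a given index is at most
\[
\frac{K^{k-1}}{r_0}\le\max\Big\{K^{k-2},\frac{2K^{k-1}}r\Big\}\le\frac{2(4k)^{k-1}}{\beta^{k-2}\min\{1,r\beta\}}\le D.
\]
In both cases we have found a block sparse $L$. The input $2L$ then has the two valid splittings $2L+0$ and $L+L$. \qed

\subsection{Proof of Proposition~\ref{prop:matrix}}
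Use \eqref{eq:char} with $k=3$, the same $n_0$, and $r_0$ the largest power of two not exceeding $\min\{r,n_0\}$. Let $I=\phi^{-1}(0)$. Then $|I|=n_0/r_0\le\max\{1,4n/(\mu^2r)\}$, and $L$ is nonzero on $I^3$.

Before and after the doubling, each nonzero slice is a block permutation matrix whose blocks are positive multiples of the all-ones matrix. Its row and column spaces are spanned by the indicators of the level sets of $\phi$. The same indicators span the column space of each flattening. The row space of a flattening is spanned by $r_0$ vectors with disjoint supports, each constant on its support. The doubling multiplies some entries of one of them by $2$. So no diagonal entry of the projector grows by more than a factor of $4$. \qed

\subsection{The dependence on $\kappa$ is necessary}\label{app:kappa}
Let $|I|=d\le n/2$ and $u=\mathbf 1/\sqrt n$, and obtain $v$ from $u$ by changing the signs on $I$. The squared singular values of $[u\;v]$ are $2d/n$ and $2-2d/n$. Let $V$ be the span of $u$ and $v$, which contains $\mathbf 1_I$. The map $(u',v')\mapsto u'^{\otimes3}+v'^{\otimes3}$ from $V\times V$ to $\mathrm{Sym}^3V$ has invertible differential at $(u,v)$. So for all small $\epsilon$, the tensor $u^{\otimes3}+v^{\otimes3}+\epsilon\mathbf 1_I^{\otimes3}$ satisfies (L) with $r=2$, $\mu=2$ and $\kappa=\sqrt{n/d}$. A single block of side $n/\kappa^2$ therefore cannot be corrected.

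\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We keep the notation of Section~\ref{sec:analysis}. Say that a tensor $Z$ of polynomials is \emph{spread with mass $\rho$} if there are a mode $t$ and sums of squares $\rho_1,\dots,\rho_n$, with $\sum_i\rho_i=\rho$, such that
\begin{equation}\label{eq:spread}
\|Z_f\|^2\preceq\theta^{k-2}\rho_i\ \text{ for all fibers }f\subseteq H_{t,i},\qquad Z_\omega^2\preceq r\theta^{k-1}\rho_i\ \text{ for all }\omega\in H_{t,i}.
\end{equation}

\begin{lemma}[Decomposition of the error]\label{lem:spread}
$E$ is a sum of $k+2$ spread tensors whose total mass is $\preceq241\kappa^{14}\|E\|_F^2$.
\end{lemma}

\begin{proof}
Fix $l,m$ and let $g_t=\langle y_{l,t},u_{m,t}\rangle$. Define
\[
d_{lm,t}=w_lg_1\cdots g_{t-1}(y_{l,t}-g_tu_{m,t})\quad(t<k),\qquad
d_{lm,k}=w_lg_1\cdots g_{k-1}y_{l,k}-\sigma_mu_{m,k},
\]
and
\[
W_{lm,t}=u_{m,1}\otimes\cdots\otimes u_{m,t-1}\otimes d_{lm,t}\otimes y_{l,t+1}\otimes\cdots\otimes y_{l,k}.
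\]
The sum $\sum_tW_{lm,t}$ telescopes to $X_l-L_m$. Its terms are pairwise orthogonal, because $\langle d_{lm,t},u_{m,t}\rangle=0$ for $t<k$. Hence
\begin{equation}\label{eq:pyth}
\sum_t\|d_{lm,t}\|^2=\|X_l-L_m\|_F^2.
\end{equation}
By \eqref{eq:split}, $E$ is the sum of the $k$ tensors $Z^{(t)}=\sum_{l,m}c_{lm}^2W_{lm,t}$ and the two tensors $\sum_la_lX_l$ and $-\sum_mb_mL_m$.

We claim that $Z^{(t)}$ satisfies \eqref{eq:spread} in mode $t$ with $\rho_i=\kappa^6\sum_{l,m}c_{lm}^2d_{lm,t}(i)^2$. Let $f\subseteq H_{t,i}$ be a fiber of direction $s$. If $s>t$, then
\[
Z^{(t)}_f=\sum_l\Big(\sum_mc_{lm}^2\tau_{lm}\Big)y_{l,s},
\]
where $\tau_{lm}$ is $d_{lm,t}(i)$ times $k-2$ coordinates of factors. The norm bound on $Y_s$, Cauchy--Schwarz and Lemma~\ref{lem:couple}(1) give
\begin{equation}\label{eq:fiber}
\|Z^{(t)}_f\|^2\preceq\kappa^2\sum_l\Big(\sum_mc_{lm}^2\Big)\Big(\sum_mc_{lm}^2\tau_{lm}^2\Big)\preceq\kappa^6\sum_{l,m}c_{lm}^2\tau_{lm}^2.
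\end{equation}
If $s<t$, we group the terms by $m$ and use $U_s$ to reach the same final bound. By incoherence, $\tau_{lm}^2\preceq\theta^{k-2}d_{lm,t}(i)^2$. This proves the first half of \eqref{eq:spread}.

A single entry of the slice equals $\sum_{l,m}c_{lm}^2\tau'_{lm}$, where $\tau_{lm}'^2\preceq\theta^{k-1}d_{lm,t}(i)^2$. Since $\sum_{l,m}c_{lm}^2\preceq r\kappa^4$, Cauchy--Schwarz proves the second half. By \eqref{eq:pyth} and Lemma~\ref{lem:couple}(2), the tensors $Z^{(t)}$ have total mass $\preceq81\kappa^{12}\|E\|_F^2$.

Now let $Z=\sum_la_lX_l$, and take $t=1$ and $\rho_i=\kappa^2\sum_la_l^2w_l^2y_{l,1}(i)^2$. A fiber of $H_{1,i}$ has the form $Y_s\tau$ with $\tau_l^2\preceq\theta^{k-2}a_l^2w_l^2y_{l,1}(i)^2$. An entry is a sum of $r$ terms, with squares $\preceq\theta^{k-1}a_l^2w_l^2y_{l,1}(i)^2$. So $Z$ is spread with mass $\kappa^2\sum_l\|a_lX_l\|_F^2$. The tensor $-\sum_mb_mL_m$ is treated in the same way. By Lemma~\ref{lem:couple}(3), these two have total mass $\preceq160\kappa^{14}\|E\|_F^2$.
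\end{proof}

\begin{lemma}[Energy on a set of small load]\label{lem:mask}
Let $(z,x)$ be either the unknowns of the system or real numbers satisfying (A3). Then $\sum_\omega z_\omega E_\omega^2\preceq\frac14\|E\|_F^2$.
\end{lemma}

\begin{proof}
If $Z$ is spread in mode $t$ with mass $\rho$, then (A3) and \eqref{eq:spread} give
\[
\sum_\omega z_\omega Z_\omega^2\preceq\sum_i\Big(\sum_{f\subseteq H_{t,i}}x_{t,f}\|Z_f\|^2+\sum_{\omega\in H_{t,i}}x_{t,\omega}Z_\omega^2\Big)\preceq\alpha\sum_i\rho_i=\alpha\rho.
\]
By Lemma~\ref{lem:spread} and Cauchy--Schwarz, $\sum_\omega z_\omega E_\omega^2\preceq241(k+2)\kappa^{14}\alpha\|E\|_F^2$. The coefficient is below $1/4$, since $k+2\le5k/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z^*$ be the indicator of $\Omega=\supp S^*$, and let $x^*$ indicate a cheapest cover of $\Omega$ in each slice. By (S), these numbers satisfy (A3). With $w_l=\sigma_l$, $Y_t=U_t$ and $\bar Y_t=\bar U_t$, they solve the whole system. So a pseudo-expectation exists.

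For $\omega\notin\Omega$ we have $E_\omega=(X_\omega-T_\omega)+N_\omega$. Hence (A4) gives
\[
\sum_\omega(1-z_\omega)(1-z^*_\omega)E_\omega^2\preceq2\sum_\omega(1-z_\omega)(T_\omega-X_\omega)^2+2\|N\|_F^2\preceq4\eta^2.
\]
Also $1\preceq(1-z_\omega)(1-z_\omega^*)+z_\omega+z_\omega^*$. Multiply by $E_\omega^2$, sum over $\omega$, and apply Lemma~\ref{lem:mask} to both $z$ and $z^*$. This gives $\|E\|_F^2\preceq4\eta^2+\frac12\|E\|_F^2$. Since $\pE$ is nonnegative on the squares $(E_\omega-\pE E_\omega)^2$,
\begin{equation}\label{eq:final}
\|\widehat L-L^*\|_F^2=\|\pE E\|_F^2\le\pE\|E\|_F^2\le8\eta^2.
\end{equation}

We now account for finite precision. Let $\Gamma=n+\kappa+\sigma_{\max}+\eta+\|T\|_\infty$. Every unknown is at most $\Gamma$ in absolute value at the true solution. So we may require each monomial moment to be at most $2\Gamma^\ell$ in absolute value. Keep $\pE[1]=1$, and relax the other linear and semidefinite constraints in \eqref{eq:pe} by $\epsilon$. The relaxed feasible set contains a ball of radius $\epsilon\Gamma^{-O_k(1)}$ around the true moment vector. The ellipsoid method~\cite{GLS} therefore finds a point in it in time polynomial in the input length and $\log(1/\epsilon)$. The derivations above are explicit and have $n^{O_k(1)}$ terms, with coefficients at most $\Gamma^{O_k(1)}$. So \eqref{eq:final} holds for this point up to an additive $\epsilon\Gamma^{O_k(1)}$. We choose $\epsilon$ to make this at most $\delta^2$, and obtain $\|\widehat L-L^*\|_F\le3\eta+\delta$.

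Finally, each entry of $T-\widehat L-S^*=N+L^*-\widehat L$ is at most $\zeta$ in absolute value. Both claims about $\widehat S$ follow.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:ica} and~\ref{cor:mix}}
We use the following case of the stability theorem for simultaneous diagonalization~\cite[Theorem 2.3 and Corollary 2.4]{BCMV}. Let $k\in\{3,4\}$, and let $L^*$ satisfy (L) with $1/K\le|\sigma_m|\le K$. Given a tensor within $\epsilon/\mathrm{poly}(n,\kappa,K)$ of $L^*$, a randomized polynomial-time algorithm returns, with high probability, all rank-one terms of $L^*$ to error $\epsilon$, up to order.

By Chebyshev's inequality, polynomially many samples estimate the moments and cumulants of order at most four to any inverse polynomial accuracy. We treat the sampling error as the noise $N$ in Theorem~\ref{thm:main}. The assumptions bound the weights $|\sigma_m|$ polynomially from above and below. It remains to verify (S). Call two indices \emph{linked} if they are equal or adjacent.

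\paragraph{ICA:} By additivity, the $k$-th cumulant tensor of $x$ is $\sum_m\mathrm{cum}_k(h_m)u_m^{\otimes k}+S^*$, where $S^*$ is the $k$-th cumulant tensor of $\xi$. A joint cumulant vanishes when its arguments split into two independent groups. So if $S^*_\omega\ne0$, there is a tree on the modes $[k]$ such that $\omega_s$ and $\omega_{s'}$ are linked for each edge $ss'$.

Fix a slice $H_{t,i}$. For each of the $k^{k-2}$ trees, choose a leaf other than $t$. The coordinates other than $t$ and this leaf can be chosen in at most $\Delta^{k-2}$ ways, and each choice determines one fiber. Thus the load is at most $(k\Delta\theta)^{k-2}$, which is at most $\alpha$ for small $c$. Theorem~\ref{thm:main} and the result quoted above recover the rank-one terms, and hence the vectors $\pm u_m$.

\paragraph{Mixtures:} Take $k=4$. If no two coordinates of $\omega$ are linked, the corresponding variables are mutually independent within each class. So $\mathbb E[x^{\otimes4}]$ agrees with $L^*=\sum_m\lambda_mv_m^{\otimes4}$ at $\omega$.

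Fix a slice and one of the six pairs of modes. The positions in the slice at which this pair is linked lie in at most $n\Delta$ fibers. Indeed, choose a direction outside the pair and different from the mode of the slice; the two remaining free coordinates can be chosen in at most $n\Delta$ ways. So the load is at most $6n\Delta\theta^2=6\mu^4\Delta/n$, which is at most $\alpha$ for small $c$.

We therefore recover $\lambda_m\|v_m\|^4$ and, up to sign, $u_m=v_m/\|v_m\|$. Solving the well-conditioned linear system $\mathbb E[x]=\sum_m\lambda_m\|v_m\|u_m$ gives the signs and the numbers $\lambda_m\|v_m\|\ge\gamma^2$. Together these determine $\lambda_m$ and $v_m$, with a polynomial loss in accuracy. \qed

\end{document}
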